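# Second Order Conditions for Optimal Control Problems with Finite or Infinite Dimensional Families of Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gavriel and Vinter gave a second order test for weak local optimality of an extremal embedded in a finite dimensional family of extremals, and raised the question of infinite dimensional families. We answer it in their setting of $C^2$ data, equality endpoint constraints and no pathwise constraints. The family may be parametrized by a Banach space, subject to a bounded approximation condition on its tangent vectors which cannot be omitted. The test needs neither the strengthened Legendre condition nor controllability, and it yields quadratic growth of the cost away from the set of minimizers. For normal extremals it is also necessary for such growth. Under an additional condition of Weierstrass type, it gives a bounded strong minimum when the family is finite dimensional, and a Pontryagin minimum in any dimension when the data are analytic and the extremal is normal. Coercivity of the second variation modulo its null space is characterized by Riccati equations and matrix conditions. A shape optimization problem illustrates the results.

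## I. INTRODUCTION

An extremal that lies in a continuum of extremals of equal cost has a degenerate second variation, so classical sufficient conditions cannot confirm its optimality. Gavriel and Vinter [1], [2] overcame this by requiring coercivity only in directions transversal to the continuum. The main theorem of [1] concerns a family with finitely many parameters and continuously differentiable endpoints, and concludes weak local minimality. The extension to infinite dimensional families is listed there as future work.

We supply that extension, show that the resulting test is exact for normal extremals, and strengthen its conclusion. For finite dimensional families we also remove the differentiability hypothesis.

Periodic problems were treated earlier by Speyer and his collaborators [3], [4], and non-isolated minima in nonlinear programming by Bonnans and Ioffe [5]. For $C^2$ functions of finitely many variables, Rebjock and Boumal [6] proved that quadratic growth is equivalent to the Morse–Bott property: the minimizers form a manifold, and the Hessian is positive definite in the normal directions. Feehan [7] gives Morse–Bott lemmas in Banach spaces, where the splitting of the space by the Hessian is a hypothesis, and converse results for analytic functions with Fredholm Hessian. The link between integrability of Jacobi fields and vanishing of an analytic Lyapunov–Schmidt reduction is due, for finite dimensional kernels, to Adams and Simon [8]. Our separation of small and large control variations follows the decomposition principle of [9], [10]. The alternative test uses Morse's broken Jacobi fields and the symplectic form of the second variation [11]. We know of no earlier general test for infinite dimensional families in optimal control, where the Hessian is not Fredholm.

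Consider the problem
$$
(P)\quad\begin{cases}\text{minimize } J=\int_0^T L(x(t),u(t))\,dt\\ \dot x(t)=f(x(t),u(t))\ \text{ a.e.},\quad u\in L^\infty([0,T];\mathbb R^l),\\ m(x(0),x(T))=0,\end{cases}
$$
where $x(t)\in\mathbb R^n$, $m$ takes values in $\mathbb R^r$, and $L,f,m$ are of class $C^2$. We identify a process with $w=(x(0),u)$ and call it *admissible* if it satisfies the constraints. For $q=2,\infty$ put $X_q=\mathbb R^n\times L^q$, with
$$|(\eta,v)|_2^2=|\eta|^2+\|v\|_{L^2}^2,\qquad |(\eta,v)|_\infty=\max\{|\eta|,\|v\|_{L^\infty}\}.$$
Inner products, orthogonality, closures and "dist" always refer to $X_2$.

Let $H(x,p,u)=p^Tf(x,u)+L(x,u)$. An admissible process is an *extremal*, with multiplier $\lambda\in\mathbb R^r$, if some costate $p$ satisfies
$$-\dot p=H_x,\qquad H_u=0,\qquad (-p(0),p(T))=\nabla(\lambda^Tm)(x(0),x(T)).$$
Fix an extremal $\bar w=(\bar x(0),\bar u)$ with multiplier $\bar\lambda$ and costate $\bar p$. Along it write
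$$A=f_x,\quad B=f_u,\quad Q=H_{xx},\quad D=H_{xu},\quad R=H_{uu},\quad m''=\nabla^2(\bar\lambda^Tm),$$
and put $h(t,u)=H(\bar x(t),\bar p(t),u)$. For $z=(\eta,v)\in X_2$ let $y$ solve $\dot y=Ay+Bv$, $y(0)=\eta$. The accessory problem is to minimize
$$J_A(z)=\tfrac12\int_0^T\big(y^TQy+2y^TDv+v^TRv\big)dt+\tfrac12m''[(y(0),y(T))]^2$$
over $\mathcal C=\{z:\nabla m\,(y(0),y(T))=0\}$. Let $\mathcal N$ be the null space of the bilinear form of $J_A$ on $\mathcal C$, and put $\mathcal N_\infty=\mathcal N\cap X_\infty$.

The term $m''$ vanishes for affine $m$ and is not displayed in [1]. It is needed in general, as the zero extremal shows when $T=1$, $f=u$, $L=u+u^2+x^2$ and $m=x(1)-x(0)+2x(0)^2$.

We call $\bar w$ *normal* if $z\mapsto\nabla m\,(y(0),y(T))$ maps $X_2$ onto $\mathbb R^r$. This holds if $(A,B)$ is controllable and $\nabla m$ has rank $r$.

Infinite dimensional families arise, for instance, when $\dot x=u$ and $L$ is positively homogeneous of degree one in $u$, so that extremals can be reparametrized. Then $R$ is singular, and no orthogonality condition on endpoints can exclude the null directions. There is also a difficulty with norms. The cost can be expanded only on $X_\infty$ neighborhoods, whereas $J_A$ can be coercive only in $X_2$. On an infinite dimensional null space these norms are not equivalent.

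## II. MAIN RESULTS

Let $\mathcal S_\rho$ be the set of admissible $w$ with $|w-\bar w|_\infty<\rho$ and $J(w)=J(\bar w)$. We say that *quadratic growth* holds, with constant $c>0$, if there are $\rho,\delta>0$ such that $\bar w$ minimizes $J$ over the admissible $w$ with $|w-\bar w|_\infty<\rho$, and
$$J(w)-J(\bar w)\ge c\operatorname{dist}(w,\mathcal S_\rho)^2\quad\text{for admissible }w\text{ with }|w-\bar w|_\infty<\delta.\tag{1}$$

**Hypotheses.** The following are alternatives. Each describes a family of extremals and a test space $W\subset\mathcal C$.

**(H1)** *Continuous families.* There is a continuous injective map $\alpha\mapsto w^\alpha\in X_\infty$ on a ball about $0$ in $\mathbb R^k$, with $w^0=\bar w$. Each $w^\alpha$ is an extremal of cost $J(\bar w)$, with multiplier $\lambda^\alpha\to\bar\lambda$ as $\alpha\to0$. Here $W$ is any closed subspace of $\mathcal C$ of codimension at most $k$.

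**(H2)** *Banach families.* There is a $C^1$ map $\alpha\mapsto w^\alpha\in X_\infty$ on a ball about $0$ in a Banach space, with $w^0=\bar w$. Each $w^\alpha$ is an extremal, with multiplier $\lambda^\alpha\to\bar\lambda$ as $\alpha\to0$. Let $E$ be the derivative at $0$ and $V$ its range. For some $\kappa>0$,
$$\text{every }z\in\overline V\cap X_\infty\text{ lies in the closure of }\{E\alpha:\|\alpha\|\le\kappa|z|_\infty\}.\tag{2}$$
Here $W=\mathcal C\cap V^\perp$.

**(H3)** *Analytic data.* The data are real analytic and $\bar w$ is normal. There is a linear space $V\subset X_\infty$, each element of which is the $X_\infty$ limit of $(w_j-\bar w)/\tau_j$ for some extremals $w_j$ and some $\tau_j\downarrow0$. Here $W=\mathcal C\cap V^\perp$.

Condition (2) is automatic if $V=\overline V\cap X_\infty$, by the open mapping theorem, and in particular if $\dim V<\infty$. Hypothesis (H3) requires no uniformity between directions.

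**Theorem 1.** *Assume one of (H1), (H2), (H3), and suppose that for some $\gamma>0$*
$$J_A(z)\ge\gamma|z|_2^2\quad\text{for all }z\in W.\tag{3}$$
*Then $\bar w$ is a weak local minimizer, and quadratic growth holds with every $c\in(0,\gamma)$. Moreover,*
$$J_A(z)\ge\gamma\operatorname{dist}(z,\mathcal N)^2\quad\text{for all }z\in\mathcal C.\tag{4}$$

The main theorem of [1] is contained in case (H1). To see this, let $k$ be the rank at $0$ of the derivative of $\alpha\mapsto(x^\alpha(0),x^\alpha(T))$. Restrict $\alpha$ to a $k$-dimensional subspace on which that derivative is injective. The restricted family is injective near $0$, and the orthogonality condition of [1] defines a subspace of $\mathcal C$ of codimension at most $k$.

The next result assumes no family in advance.

**Theorem 2 (Converse).** *Let $\bar w$ be normal. Quadratic growth holds if and only if (H2) and (3) hold for some family and some $\gamma>0$.*

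*In that case, in an $X_\infty$ neighborhood of $\bar w$, the set of extremals coincides with $\mathcal S_\rho$. It is a $C^1$ submanifold of $X_\infty$, with tangent space $\mathcal N_\infty$ at $\bar w$. It is finite dimensional if and only if $R(t)\ge\epsilon I$ a.e. for some $\epsilon>0$.*

To admit large variations of the control, we use a condition of Weierstrass type: for each $\rho>0$ there is $\beta>0$ such that, for a.e. $t$,
$$\beta\,v^TR(t)v\le h(t,\bar u(t)+v)-h(t,\bar u(t))\le\beta^{-1}v^TR(t)v\quad\text{for }|v|\le\rho.\tag{5}$$
It holds, for example, if $H$ is quadratic in $u$ and $R\ge0$. Let $\mathcal S$ be the set of all extremals of cost $J(\bar w)$.

**Theorem 3 (Large variations).** *Assume (5) and the hypotheses of Theorem 1, and take any $\rho>0$.*

*(a) If the data are analytic and $\bar w$ is normal, there are $c,\delta>0$ such that*
$$J(w)-J(\bar w)\ge c\operatorname{dist}(w,\mathcal S)^2$$
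*for all admissible $w$ with $|w-\bar w|_\infty\le\rho$ and $|w-\bar w|_2\le\delta$.*

*(b) If $\dim\mathcal N<\infty$, as is the case under (H1), there are $c,\delta>0$ such that the same inequality holds for all admissible $w$ with $|w-\bar w|_\infty\le\rho$ and $\|x-\bar x\|_{L^\infty}\le\delta$. This part needs neither analyticity nor normality.*

It remains to make (3) checkable. Once (4) is known, (3) holds under (H1) with $W=\mathcal C\cap\mathcal N^\perp$ if $\dim\mathcal N\le k$. It holds under (H2) or (H3) if $\overline V=\mathcal N$. We therefore give an exact test for (4) which also computes $\mathcal N$.

Let $\Pi_0(t)$ be the orthogonal projector onto $\ker R(t)$, and $R^+(t)$ the pseudoinverse, which is bounded under condition (I) below. Define
$$\dot\Phi=\begin{bmatrix}A-BR^+D^T&-BR^+B^T\\-Q+DR^+D^T&-A^T+DR^+B^T\end{bmatrix}\Phi,\qquad\Phi(0)=I,$$
$$Z=\Phi^{-1}\begin{bmatrix}B\\-D\end{bmatrix}\Pi_0,\qquad\mathbb J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.$$
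Given a partition $0=t_0<\dots<t_N=T$, put $I_i=[t_{i-1},t_i]$ and $\Gamma_i=\int_{I_i}ZZ^Tdt$. For $c_i\in\mathbb R^{2n}$ and $b_i\in\operatorname{range}\Gamma_i$, set
$$(y_i^-,q_i^-)=\Phi(t_{i-1})c_i,\qquad(y_i^+,q_i^+)=\Phi(t_i)(c_i+b_i),$$
$$\omega(c,b)=m''[(y_1^-,y_N^+)]^2+\sum_{i=1}^N\big(q_i^-\cdot y_i^--q_i^+\cdot y_i^++b_i^T\mathbb Jc_i\big).$$
Let $\mathcal V$ be the finite dimensional space of $(c,b)$ satisfying $y_i^+=y_{i+1}^-$ for $i<N$ and $\nabla m\,(y_1^-,y_N^+)=0$.

**Theorem 4 (Alternative test).** *Inequality (4) holds for some $\gamma>0$ if and only if there are $\epsilon>0$ and a partition such that:*

*(I) the eigenvalues of $R(t)$ lie in $\{0\}\cup[\epsilon,\infty)$ for a.e. $t$;*

*(II) for each $i$, $\Gamma_i\mathbb J\Gamma_i=0$ and the Riccati equation*
$$\dot Y+YA+A^TY+Q-(YB+D)R^+(YB+D)^T=0\tag{6}$$
*has a symmetric solution on $I_i$;*

*(III) $\omega\ge0$ on $\mathcal V$.*

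*In that case $\mathcal N$ consists of the pairs $(y(0),v)$ given on each $I_i$ by*
$$(y,q)(t)=\Phi(t)\Big(c_i+\int_{t_{i-1}}^tZ\zeta\,ds\Big),\qquad v=\zeta-R^+(D^Ty+B^Tq),\tag{7}$$
*where $\zeta=\Pi_0\zeta\in L^2$, $b_i=\int_{I_i}Z\zeta\,dt$, $(c,b)\in\mathcal V$ and $\omega(c,b)=0$.*

Under (I), equation (6) is solvable on every sufficiently short interval. Unlike the alternative test in [1], this one does not require a block of $\Phi$ to be invertible. All four theorems are proved in the Appendix.

## III. EXAMPLE

Consider the following problem for closed plane curves enclosing a given area:
$$\begin{cases}\text{minimize }\int_0^{2\pi}\big(|u|+\tfrac12\psi(x)(|x|-1)^2\big)dt\\ \dot x=u,\quad x(0)=x(2\pi),\quad\tfrac12\int_0^{2\pi}(x_1u_2-x_2u_1)\,dt=\pi,\end{cases}$$
where $\psi(x)=\frac12+x_1^3-3x_1x_2^2$. It takes the form $(P)$ once we adjoin a state for the area and smooth the integrand near $u=0$ and $x=0$.

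The cost is not invariant under reparametrization, so the parametrization cannot be fixed in advance. The cost is also unbounded below, since $\psi$ is very negative at some distant points. We test $\bar x(t)=(\cos t,\sin t)$.

### A. Necessary conditions

Let $\alpha$ be a $2\pi$-periodic function that is small in $W^{1,\infty}$, and put $x^\alpha(t)=\bar x(t+\alpha(t))$. This is an extremal, with costate $\frac12(x_2^\alpha,-x_1^\alpha)$ and area costate $-1$. The map $\alpha\mapsto w^\alpha$ is smooth into $X_\infty$, and the multipliers are continuous.

### B. Second order sufficient conditions

Write $y=a\bar x+b\bar u$, with $a,b$ scalar and periodic. Then $v=(\dot a-b)\bar x+(\dot b+a)\bar u$, the linearized area constraint is $\int a\,dt=0$, and
$$2J_A=\int_0^{2\pi}\big(\dot a^2-a^2+(\tfrac12+\cos3t)a^2\big)dt.$$
Split $a=a_1+a_2$ into its first harmonic and its higher harmonics. We have $\int a_1^2\cos3t\,dt=0$ and, in $L^2$ norms, $\|\dot a_2\|^2\ge4\|a_2\|^2$. Hence
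$$2J_A\ge\tfrac12\|a_1\|^2-2\|a_1\|\|a_2\|+\tfrac52\|a_2\|^2\ge\tfrac1{12}\|a\|^2.$$
Also $2J_A\ge\|\dot a\|^2-\frac32\|a\|^2$. So $J_A$ dominates a positive multiple of $\|a\|_{W^{1,2}}^2$.

The tangent space $V$ is given by $a=0$ and $b\in W^{1,\infty}$. It equals $\overline V\cap X_\infty$, so (2) holds. The distance from $z\in\mathcal C$ to $\overline V$ is at most a constant times $\|a\|_{W^{1,2}}$, so (3) holds. By Theorem 1, the circle is a weak local minimizer with quadratic growth. The test of [1] does not apply, because $\dim\mathcal N=\infty$.

### C. Limits of the results

*Condition (2) cannot be omitted from (H2), nor analyticity from (H3).* Let $\theta(s)=e^{-1/s}$ for $s>0$ and $\theta(s)=0$ otherwise. Minimize
$$-\theta\Big(\big(\textstyle\int_0^1u^2dt\big)^2-\int_0^1x^2dt\Big),\qquad\dot x=u,\quad x(0)=0.$$
Adjoining states for the two integrals, and writing the cost as the integral of its time derivative, gives a problem $(P)$ with $C^\infty$ data. The zero process is a normal extremal with $J_A=0$.

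If $u\in C^1$, $u(1)=0$ and $\|\dot u\|_{L^\infty}<1$, then $(\int u^2)^2=(\int x\dot u)^2\le\int x^2$. These controls form a Banach family of extremals with zero cost and zero multiplier. Its tangent space is dense in $\mathcal C$, so $W=\{0\}$ and (3) holds. Yet for each $\epsilon>0$, the control $\epsilon\cos2\pi jt$ has negative cost for large integers $j$.

*In Theorem 3(a), closeness of the states alone is not enough.* Minimize $\int_0^1(u_2^2-u_1^2x_2^2)\,dt$ subject to $\dot x=u$ and $x(0)=x(1)=0$. The hypotheses hold at the zero process, with the family $u_2=0$, $\int u_1=0$. Let $u_1$ oscillate rapidly between $\pm4$, and take $x_2=\epsilon\sin\pi t$. The state is uniformly small, but the cost is $\epsilon^2(\pi^2-16)/2<0$.

## IV. CONCLUSION AND FUTURE WORK

### A. Conclusion

Transversal coercivity guarantees local optimality for infinite dimensional families of extremals that satisfy (H2) or (H3). For normal extremals the test characterizes quadratic growth. Under such growth, the manifold of minimizers is finite dimensional exactly when the strengthened Legendre condition holds.

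### B. Future work

We have not treated inequality constraints, growth in norms weaker than $L^2$, or a converse for extremals that are not normal. Condition (5) forces the Hamiltonian to be minimized on an affine set. It would be useful to allow curved sets in Theorem 3.

## APPENDIX: PROOFS

### A. Preliminaries

Call an operator *smoothing* if it is bounded from $X_2$ to $X_\infty$. Such an operator is Hilbert–Schmidt, hence compact, on $X_2$. Say that $w_j\to\bar w$ *boundedly* if the sequence is bounded in $X_\infty$ and converges in $X_2$.

By Gronwall's inequality, for each $\rho$ there is $\delta>0$ such that the state exists on $[0,T]$ whenever $|w-\bar w|_\infty<\rho$ and $|w-\bar w|_2<\delta$. On this convex set, the state (in the uniform norm) and the cost are Lipschitz functions of $w$ for the $X_2$ norm.

Put $G(w)=m(x(0),x(T))$, $G'=G'(\bar w)$ and $\mathcal L(w,\lambda)=J(w)+\lambda^TG(w)$. If $-\dot p=H_x$ and $p(T)=m_{x_T}^T\lambda$, the gradient in $w$ is
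$$\nabla\mathcal L(w,\lambda)=\big(p(0)+m_{x_0}^T\lambda,\ H_u(x,p,u)\big)\in X_\infty.$$
Extremals are the solutions of $G=0$, $\nabla\mathcal L=0$. Both maps are $C^1$ in the $X_\infty$ norm, and analytic if the data are.

The Hessian sends $z=(\eta,v)$ to $(0,H_{uu}v)+K(w,\lambda)z$, where
$$K(w,\lambda)z=(q(0)+a_0,\ H_{ux}y+f_u^Tq),$$
$$\dot y=f_xy+f_uv,\quad y(0)=\eta,\qquad-\dot q=f_x^Tq+H_{xx}y+H_{xu}v,\quad q(T)=a_T,$$
and $(a_0,a_T)=\nabla^2(\lambda^Tm)\,(y(0),y(T))$. At $(\bar w,\bar\lambda)$ we write the Hessian as $\mathcal H=M+K$, with $Mz=(0,Rv)$. It is self-adjoint and $\langle\mathcal Hz,z\rangle=2J_A(z)$.

Suppose $w\to\bar w$ boundedly and $\lambda\to\bar\lambda$. Then $(x,p)$ converges uniformly, while the coefficients above stay bounded and converge in $L^2$. With Gronwall's inequality this gives three facts:

- $K(w,\lambda)$ and $G'(w)^*$ are uniformly bounded as maps from $X_2$ and $\mathbb R^r$, respectively, into $X_\infty$.
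- $K(w,\lambda)\to K$ and $G'(w)\to G'$ in the $X_2$ operator norm.
- $H_{uu}(x,p,u)-h_{uu}(t,u)\to0$ uniformly.

If $\bar w$ is normal, the multipliers of extremals $w\to\bar w$ (boundedly) automatically tend to $\bar\lambda$, because $G'(w)^*(\lambda-\bar\lambda)=-\nabla\mathcal L(w,\bar\lambda)$.

Now let admissible processes $w_j$ and extremals $s_j$ converge boundedly to $\bar w$, where $s_j$ has multiplier $\lambda_j\to\bar\lambda$. Denote their controls by $u_j$ and $\tilde u_j$, and put
$$d_j=w_j-s_j,\qquad v_j=u_j-\tilde u_j,\qquad\delta_j=|d_j|_2.$$
Suppressing $t$, let $\mathcal E(a,b)=h(b)-h(a)-h_u(a)\cdot(b-a)$. Integration along the segment from $s_j$ to $w_j$ gives
$$G'd_j=o(\delta_j),\tag{8}$$
$$\nabla\mathcal L(w_j,\lambda_j)=(0,h_u(u_j)-h_u(\tilde u_j))+Kd_j+o(\delta_j)\quad\text{in }X_2,\tag{9}$$
$$J(w_j)-J(s_j)=\int_0^T\mathcal E(\tilde u_j,u_j)\,dt+\tfrac12\langle Kd_j,d_j\rangle+o(\delta_j^2).\tag{10}$$
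If both sequences converge in $X_\infty$, the right side of (10) is $J_A(d_j)+o(\delta_j^2)$.

Let $P_{\mathcal C}$ and $P$ be the orthogonal projections onto $\mathcal C=\ker G'$ and $\mathcal N$. By the definition of $\mathcal N$, $P\mathcal HP_{\mathcal C}=0$. The projection onto $\ker M$ is $\Pi(\eta,v)=(\eta,\Pi_0v)$.

**Lemma 1.** *Let extremals $w_j\to\bar w$ boundedly, with multipliers $\lambda_j\to\bar\lambda$. If $(w_j-\bar w)/\tau_j\rightharpoonup z$ weakly in $X_2$, with $\tau_j>0$, then $z\in\mathcal N$.*

*Proof.* By (8), $z\in\mathcal C$. Integrating the Hessian of $\mathcal L(\cdot,\lambda_j)$ from $\bar w$ to $w_j$ gives
$$-G'^*(\lambda_j-\bar\lambda)=(M_j+K)(w_j-\bar w)+o(\tau_j).$$
Here $M_j$ multiplies the control by uniformly bounded symmetric matrices that converge to $R$ in measure, so $M_j\to M$ strongly. Pair with $z'\in\mathcal C$ and divide by $\tau_j$. In the limit, $\langle\mathcal Hz,z'\rangle=0$. ∎

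The next lemma reconciles the two norms.

**Lemma 2.** *Assume (4). Then (I) holds and $P-\Pi$ is smoothing. With $\hat{\mathcal H}=P_{\mathcal C}\mathcal HP_{\mathcal C}+I-P_{\mathcal C}$, the operators $P$ and $(\hat{\mathcal H}+P)^{-1}$ are bounded on both $X_2$ and $X_\infty$. Moreover, $\mathcal N_\infty$ is dense in $\mathcal N$, and $\dim\mathcal N<\infty$ if and only if $R\ge\epsilon I$ a.e. for some $\epsilon>0$.*

*Proof.* The self-adjoint operator $\hat{\mathcal H}$ has kernel $\mathcal N$ and spectrum in $\{0\}\cup[\epsilon,\infty)$, where $\epsilon=\min\{2\gamma,1\}$. The range of $I-P_{\mathcal C}$ is a finite dimensional subspace of $X_\infty$, so $\hat{\mathcal H}-M$ is smoothing.

Compact perturbations preserve the essential spectrum (Weyl's theorem). Since Lebesgue measure has no atoms, every essential value of an eigenvalue of $R(\cdot)$ lies in the essential spectrum of $M$. This proves (I).

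By (I), the multiplication operators $(\xi-M)^{-1}$ are uniformly bounded on the complexification of $X_\infty$ for $|\xi|=\epsilon/2$. Hence
$$(\xi-\hat{\mathcal H})^{-1}-(\xi-M)^{-1}=(\xi-M)^{-1}(\hat{\mathcal H}-M)(\xi-\hat{\mathcal H})^{-1}$$
is smoothing, uniformly on that circle. Integration around the circle shows that $P-\Pi$ is smoothing. The same identity for the inverses of $\hat{\mathcal H}+P$ and $M+\Pi$ shows that these inverses differ by a smoothing operator.

Both $\Pi$ and $(M+\Pi)^{-1}$ are bounded on $X_\infty$. The boundedness claims follow, as does the density of $\mathcal N_\infty=PX_\infty$ in $\mathcal N$. Finally, $P$ is compact exactly when $\Pi$ is, that is, when $\Pi_0=0$ a.e. ∎

**Lemma 3.** *Assume (4) and normality, and define*
$$F(w,\lambda)=\big((I-P)\nabla\mathcal L(w,\lambda)+P(w-\bar w),\ G(w)\big).$$
*Then $F'(\bar w,\bar\lambda)$ is invertible on $X_q\times\mathbb R^r$ for $q=2,\infty$.*

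*Proof.* To solve $F'(\bar w,\bar\lambda)(d,\mu)=(a,b)$, write $d=d_0+d_1\in\mathcal C^\perp\oplus\mathcal C$. Since $P\mathcal HP_{\mathcal C}=0$, the equation is equivalent to
$$G'd_0=b,\qquad(\hat{\mathcal H}+P)d_1=P_{\mathcal C}a-(P_{\mathcal C}-P)\mathcal Hd_0,\qquad G'^*\mu=(I-P_{\mathcal C})(a-\mathcal Hd).$$
Normality and Lemma 2 determine $d_0$, $d_1$ and $\mu$ in turn, boundedly in either norm. ∎

Under these assumptions, the inverse function theorem solves $F=(z,0)$ for small $z\in\mathcal N_\infty$. The solution $(\sigma(z),\Lambda(z))$ is $C^1$, and analytic if the data are. The process $\sigma(z)$ is admissible, $P(\sigma(z)-\bar w)=z$, and $\sigma'(0)$ is the inclusion. Put
$$e(z)=\nabla\mathcal L(\sigma(z),\Lambda(z))\in\mathcal N_\infty,\qquad g(z)=J(\sigma(z))-J(\bar w).$$
Then
$$g'(z)z'=\langle e(z),\sigma'(z)z'\rangle=\langle e(z),z'\rangle.\tag{11}$$
The extremals near $\bar w$ in $X_\infty$ are exactly the processes $\sigma(z)$ with $e(z)=0$.

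### B. Proof of Theorem 1

In each case we prove (4) and the following covering property.

**(C)** If $z_j\in\mathcal N_\infty$, $|z_j|_\infty\to0$ and $\epsilon_j>0$, then for large $j$ there are extremals $s_j$ of cost $J(\bar w)$, with multipliers $\lambda_j\to\bar\lambda$, such that $|s_j-\bar w|_\infty\to0$ and $|P(s_j-\bar w)-z_j|_2\le\epsilon_j$. If $\dim\mathcal N<\infty$, one may take $\epsilon_j=0$.

These two facts suffice. Fix $\rho>0$ and $c\in(0,\gamma)$. If (1) fails for every $\delta$, there are admissible $w_j\to\bar w$ in $X_\infty$ with
$$\theta_j:=c\operatorname{dist}(w_j,\mathcal S_\rho)^2-J(w_j)+J(\bar w)>0.$$
By Lemma 2, $z_j=P(w_j-\bar w)\to0$ in $X_\infty$. Use (C) to choose $s_j$ with $\gamma|Pd_j|_2^2<\theta_j$. By (4), (8) and (10), for large $j$,
$$J(w_j)-J(\bar w)\ge\gamma(\delta_j^2-|Pd_j|_2^2)+o(\delta_j^2)>c\delta_j^2-\theta_j.$$
Since $s_j\in\mathcal S_\rho$, this contradicts the definition of $\theta_j$. So (1) holds for every $\rho$, with some $\delta$. In particular $\bar w$ is a weak local minimizer, and taking $\rho$ small gives quadratic growth.

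*Case (H1).* Let $P_1$ be the orthogonal projection onto $\mathcal Y=\mathcal C\cap W^\perp$. For differences $d=w^\alpha-w^{\alpha'}$ with $\alpha,\alpha'\to0$, (8) and (10) give
$$(I-P_{\mathcal C})d=o(|d|_2),\qquad J_A(d)=o(|d|_2^2).$$
In view of (3), there is a constant $C$ such that $|d|_2\le C|P_1d|_2$ for all small $\alpha,\alpha'$.

Thus $\alpha\mapsto P_1(w^\alpha-\bar w)$ is a continuous injection of a ball of $\mathbb R^k$ into a space of dimension at most $k$. By invariance of domain, $\dim\mathcal Y=k$ and the map is a homeomorphism onto a neighborhood of $0$.

Given $z\in\mathcal Y$, choose $\alpha_\tau\to0$ with $P_1(w^{\alpha_\tau}-\bar w)=\tau z$. The quotients $(w^{\alpha_\tau}-\bar w)/\tau$ are bounded in $X_2$. By Lemma 1, any weak limit lies in $\mathcal N$, and it projects to $z$. Hence $P_1\mathcal N=\mathcal Y$. Since $\mathcal N\cap W=\{0\}$, we obtain $\mathcal C=\mathcal N\oplus W$, $\dim\mathcal N=k$ and (4). Repeating the argument with $W=\mathcal C\cap\mathcal N^\perp$, so that $P_1=P$, gives (C) with $\epsilon_j=0$.

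*Case (H2).* By Lemma 1, $V\subset\mathcal N$. Then (3) gives $\overline V=\mathcal N$ and (4). The cost is constant on the family, because $\partial_\alpha J(w^\alpha)=-(\lambda^\alpha)^T\partial_\alpha G(w^\alpha)=0$.

By Lemma 2, the map $\varphi(\alpha)=P(w^\alpha-\bar w)-E\alpha$ is $C^1$ into $\mathcal N_\infty$, with $\varphi(0)=0$ and $\varphi'(0)=0$. Its Lipschitz constant on a small ball is therefore at most $1/(2\kappa)$.

We use an iteration of Lyusternik–Graves type in which errors that are small in $X_2$ are left uncorrected. Take $\epsilon>0$ and a small $z\in\mathcal N_\infty$, and start from $\alpha_0=0$, $\xi_0=z$. By (2), choose $\alpha_{i+1}$ with
$$\|\alpha_{i+1}-\alpha_i\|\le\kappa|\xi_i|_\infty,\qquad|E(\alpha_{i+1}-\alpha_i)-\xi_i|_2\le2^{-i-1}\epsilon,$$
and set $\xi_{i+1}=\varphi(\alpha_i)-\varphi(\alpha_{i+1})$. By induction, $|\xi_i|_\infty\le2^{-i}|z|_\infty$ and $\|\alpha_i\|\le2\kappa|z|_\infty$. So $\alpha_i$ converges to some $\alpha$, and $\sum_i\xi_i=z-\varphi(\alpha)$. Therefore
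$$|P(w^\alpha-\bar w)-z|_2=|E\alpha+\varphi(\alpha)-z|_2\le\epsilon,\qquad\|\alpha\|\le2\kappa|z|_\infty.$$
This proves (C). If $\dim\mathcal N<\infty$, then $V=\mathcal N$, and a right inverse of $E$ allows $\epsilon=0$ after enlarging $\kappa$.

*Case (H3).* As before, $\overline V=\mathcal N$ and (4) holds, so the analytic map $e$ is defined. Suppose it does not vanish identically near $0$, and let $e^{(k)}(0)$ be its first nonzero derivative.

For $z\in V$, take $w_j,\tau_j$ as in (H3), and put $z_j=P(w_j-\bar w)$. Then $e(z_j)=0$ and $z_j/\tau_j\to z$ in $X_\infty$. Hence $e^{(k)}(0)[z,\dots,z]=0$. By polarization and (11), the symmetric form
$$g^{(k+1)}(0)[\xi_0,\dots,\xi_k]=\langle e^{(k)}(0)[\xi_1,\dots,\xi_k],\xi_0\rangle$$
vanishes on $V^{k+1}$. It is $X_2$-continuous in $\xi_0$ and so, by symmetry, in each argument separately. Using the density of $V$ one argument at a time, we find that it vanishes on $\mathcal N_\infty^{k+1}$. This contradicts the choice of $k$.

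Thus $e=0$ near $0$, and $g=0$ by (11). Property (C) holds with $s_j=\sigma(z_j)$. ∎

### C. Proof of Theorem 2

Sufficiency is Theorem 1. Assume quadratic growth. The members of $\mathcal S_\rho$ are local minimizers in $X_\infty$. At those close to $\bar w$ in $X_2$, the derivative of $G$ is onto, so they are extremals by the Lagrange multiplier rule.

*Step 1: inequality (4).* Take $z\in\mathcal C\cap X_\infty$. Normality gives admissible $w_\tau=\bar w+\tau z+o(\tau)$ in $X_\infty$, and
$$J(w_\tau)-J(\bar w)=\tau^2J_A(z)+o(\tau^2).$$
Choose $s_\tau\in\mathcal S_\rho$ with $|w_\tau-s_\tau|_2\le\operatorname{dist}(w_\tau,\mathcal S_\rho)+\tau^2$. Then $(s_\tau-\bar w)/\tau$ is bounded in $X_2$. By Lemma 1, it has a weak limit point $z'\in\mathcal N$ as $\tau\downarrow0$. Now (1) and weak lower semicontinuity give $J_A(z)\ge c|z-z'|_2^2$. Since $\mathcal C\cap X_\infty=P_{\mathcal C}X_\infty$ is dense in $\mathcal C$, (4) holds with $\gamma=c$.

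*Step 2: $g=0$ near $0$.* We know that $g\ge0$. Suppose that $z_j\to0$ in $\mathcal N_\infty$ and $g(z_j)>0$. Put $w_j=\sigma(z_j)$. By continuity of the cost in $X_2$, $\operatorname{dist}(w_j,\mathcal S_\rho)>0$. Choose $s_j\in\mathcal S_\rho$ with $\delta_j\le2\operatorname{dist}(w_j,\mathcal S_\rho)$. Then $s_j\to\bar w$ boundedly, and
$$g(z_j)\ge c\delta_j^2/4.\tag{12}$$
The $s_j$ need not converge in $X_\infty$, so we must control their large variations.

Apply the Maximum Principle [12, Ch. 6] to $\bar w$ with the added constraint $|u(t)-\bar u(t)|\le\rho'$, where $\rho'<\rho$. It provides nontrivial multipliers for which $\bar u(t)$ minimizes the Hamiltonian over this ball a.e. Since $\bar u(t)$ is interior and $\bar w$ is normal, the cost and endpoint multipliers are a positive multiple of $(1,\bar\lambda)$. Letting $\rho'\uparrow\rho$, we get $h(\tilde u_j)\ge h(\bar u)$ a.e.

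Also $u_j\to\bar u$ uniformly, and $h_u(\tilde u_j)\to0$ uniformly because $s_j$ is an extremal. So there are $\epsilon_j\to0$ with
$$|h_u(u_j)-h_u(\tilde u_j)|\le\epsilon_j,\qquad\mathcal E(\tilde u_j,u_j)\le\epsilon_j\quad\text{a.e.}$$

Let $\theta_j=(\epsilon_j+\delta_j)^{1/3}$ and $O_j=\{t:|v_j(t)|>\theta_j\}$. Its measure satisfies
$$|O_j|\le\delta_j^2/\theta_j^2\to0,\qquad\epsilon_j|O_j|=o(\delta_j^2).$$
Obtain $d_j'$ from $d_j$ by setting the control to zero on $O_j$. Then $(d_j-d_j')/\delta_j\rightharpoonup0$, so its images under the compact operators $K$ and $G'$ tend to zero. Outside $O_j$, both controls tend uniformly to $\bar u$. Hence (8)–(10) become
$$G'd_j'=o(\delta_j),\qquad\nabla\mathcal L(w_j,\lambda_j)=\mathcal Hd_j'+o(\delta_j),\qquad g(z_j)\le J_A(d_j')+o(\delta_j^2).$$

With $\mu_j=\Lambda(z_j)-\lambda_j$, we have
$$e(z_j)=\mathcal Hd_j'+G'^*\mu_j+o(\delta_j+|\mu_j|),\qquad e(z_j)\in\mathcal N.$$
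Applying $I-P_{\mathcal C}$ gives $\mu_j=O(\delta_j)$. Applying $P_{\mathcal C}-P$ then gives $(P_{\mathcal C}-P)\mathcal Hd_j'=o(\delta_j)$. Since $d_j'=P_{\mathcal C}d_j'+o(\delta_j)$ and $P\mathcal HP_{\mathcal C}=0$, it follows that $P_{\mathcal C}\mathcal HP_{\mathcal C}d_j'=o(\delta_j)$. Thus $J_A(d_j')=o(\delta_j^2)$, contradicting (12).

*Step 3: the family.* By (11), $e=0$ near $0$. So $\sigma$ satisfies (H2) and (3), with parameter space $\mathcal N_\infty$ and $\kappa=1$. Near $\bar w$, its image is both the set of extremals and $\mathcal S_\rho$. This image is a $C^1$ graph over $\mathcal N_\infty$, which is complemented in $X_\infty$ by Lemma 2. That lemma also gives the assertion about dimension. ∎

### D. Proof of Theorem 3

*Step 1: a larger family.* Let $z_j\in\mathcal N_\infty$ be bounded in $X_\infty$ and tend to $0$ in $X_2$. We claim that for large $j$ there are $s_j\in\mathcal S$, with multipliers $\lambda_j\to\bar\lambda$, such that
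$$P(s_j-\bar w)=z_j,\qquad|s_j-\bar w-z_j|_\infty\to0.\tag{13}$$
In case (b) this is (C), since all norms on $\mathcal N$ are equivalent.

In case (a) we continue $\sigma$ analytically. By Lemma 2,
$$(I-\Pi)z_j=(P-\Pi)z_j\to0\quad\text{in }X_\infty.\tag{14}$$
Let $a_j$ be the control of $\bar w+\Pi z_j$, so that $a_j(t)\in\bar u(t)+\ker R(t)$. By (5), with a sufficiently large radius,
$$h(a_j)=h(\bar u),\qquad h_u(a_j)=0,\qquad2\beta R\le h_{uu}(a_j)\le2\beta^{-1}R.$$
Together with (14), this shows that $F(\bar w+z_j,\bar\lambda)-(z_j,0)\to0$ in $X_\infty\times\mathbb R^r$.

Let $M_j(\eta,v)=(0,h_{uu}(a_j)v)$. Then $\Pi M_j=0$, and $M_j\to M$ strongly on $X_2$. Up to an error tending to zero in the $X_\infty$ operator norm, $F'(\bar w+z_j,\bar\lambda)$ equals $\Theta_j=\Delta_j+\tilde K_j$, where
$$\Delta_j(d,\mu)=((M_j+\Pi)d,\ \mu),$$
$$\tilde K_j(d,\mu)=\big((P-\Pi)(I-M_j)d+(I-P)(K_jd+G_j'^*\mu),\ G_j'd-\mu\big).$$
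Here $K_j$ and $G_j'$ are evaluated at $(\bar w+z_j,\bar\lambda)$.

The $\Delta_j^{-1}$ are uniformly bounded in both norms and converge strongly in $X_2$. The $\tilde K_j$ are uniformly smoothing. They converge in the $X_2$ operator norm to a compact operator, because $P-\Pi$ is compact and the $M_j$ are self-adjoint. Hence $\Delta_j^{-1}\Theta_j=I+\Delta_j^{-1}\tilde K_j$ converges in that norm, and its limit is invertible by Lemma 3. So the $\Theta_j^{-1}$ exist for large $j$ and are uniformly bounded in $X_2$. The identity
$$\Theta_j^{-1}=\Delta_j^{-1}-\Delta_j^{-1}\tilde K_j\Theta_j^{-1}$$
bounds them in $X_\infty$ too. The same is then true of $F'(\bar w+z_j,\bar\lambda)^{-1}$ in $X_\infty$.

These statements hold for every such sequence. Thus, for any $\rho'$ and all small $\delta$, the inverse of $F'(\bar w+z,\bar\lambda)$ is uniformly bounded on the convex set
$$\Omega=\{z\in\mathcal N_\infty:|z|_\infty<\rho',\ |z|_2<\delta\},$$
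and the residual $F(\bar w+z,\bar\lambda)-(z,0)$ tends to zero uniformly on $\Omega$ as $\delta\to0$. Since the data are smooth, $F'$ is uniformly Lipschitz on $X_\infty$ balls of a fixed radius about these points.

For small $\delta$, the contraction principle therefore gives a unique solution of $F=(z,0)$ in a ball of fixed smaller radius about $(\bar w+z,\bar\lambda)$. Its distance from the center is at most a constant times the residual, and $F'$ is invertible there. By uniqueness and the inverse function theorem, this solution is analytic on $\Omega$ and agrees with $(\sigma,\Lambda)$ near $0$.

By Theorem 1 and the proof of Theorem 2, $e=0$ near $0$. As $\Omega$ is connected, $e=0$ on $\Omega$, and $g=0$ there by (11). So $s_j=\sigma(z_j)$ satisfies (13).

*Step 2: growth.* Suppose, in either case, that the estimate stated in (a) fails. Then there are admissible $w_j\to\bar w$ boundedly with
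$$J(w_j)-J(\bar w)<j^{-1}\operatorname{dist}(w_j,\mathcal S)^2.$$
Choose $s_j$ as in (13) for $z_j=P(w_j-\bar w)$. Then $Pd_j=0$, $\delta_j>0$ and $J(w_j)-J(s_j)<\delta_j^2/j$. Along a subsequence, $u_j$ and $\tilde u_j$ tend to $\bar u$ a.e., and
$$d_j/\delta_j\rightharpoonup d=(\eta,v)\in\mathcal C\cap\mathcal N^\perp.$$

With $a_j$ defined as above, (13) and (14) give $\tilde u_j-a_j\to0$ uniformly. Uniform continuity of $h_{uu}$ on bounded sets and (5) yield, uniformly in $t$,
$$\mathcal E(\tilde u_j,u_j)=\mathcal E(a_j,a_j+v_j)+o(1)|v_j|^2\ge\beta v_j^TRv_j-o(1)|v_j|^2.\tag{15}$$
By Egorov's theorem, $\mathcal E(\tilde u_j,u_j)=\frac12v_j^TRv_j+o(1)|v_j|^2$ uniformly outside a set of arbitrarily small measure. Use (15) on that set and weak lower semicontinuity outside it. This gives
$$\liminf\delta_j^{-2}\int_0^T\mathcal E(\tilde u_j,u_j)\,dt\ge\tfrac12\int_0^Tv^TRv\,dt.$$
By (10), $J_A(d)\le0$, so $d=0$ by (4).

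Compactness now gives $Kd_j=o(\delta_j)$ and $\Pi d_j=(\Pi-P)d_j=o(\delta_j)$. From (10) and (15), $\int v_j^TRv_j\,dt=o(\delta_j^2)$, so $(I-\Pi)d_j=o(\delta_j)$ by (I). This contradicts $|d_j|_2=\delta_j$.

*Step 3: completion of (b).* Here $R\ge\epsilon I$ by Lemma 2. Write $L=H(x,\bar p,u)-\bar p^T\dot x$ and integrate by parts. For $|w-\bar w|_\infty\le\rho$ and $x$ uniformly near $\bar x$,
$$J(w)-J(\bar w)=\int_0^T(h(u)-h(\bar u))\,dt+O(\|x-\bar x\|_{L^\infty})\ge\beta\epsilon\|u-\bar u\|_{L^2}^2-O(\|x-\bar x\|_{L^\infty}).$$
Step 2 covers the processes with $|w-\bar w|_2\le\delta$. For the others, the right side is at least $\frac12\beta\epsilon|w-\bar w|_2^2$ once $\|x-\bar x\|_{L^\infty}$ is small enough. Since $\bar w\in\mathcal S$, this proves (b). ∎

### E. Proof of Theorem 4

Condition (I) is necessary by Lemma 2, so assume it. Take any partition on whose intervals (6) is solvable.

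*Step 1: a splitting.* Let
$$\mathcal U=\{z\in X_2:\Pi_0v=0,\ y(t_i)=0\text{ for }i=0,\dots,N\}\subset\mathcal C.$$
On $\mathcal U$, adding $\frac d{dt}(y^TYy)$ on each interval gives
$$2J_A(z)=\int_0^T\hat v^TR\hat v\,dt,\qquad\hat v=v+R^+(YB+D)^Ty\in\operatorname{range}R.$$
Gronwall's inequality bounds $\|v\|_{L^2}$ by a multiple of $\|\hat v\|_{L^2}$, so $J_A$ is coercive on $\mathcal U$. By the Lax–Milgram lemma, $X_2$ is the topological direct sum of $\mathcal U$ and
$$\mathcal B=\{z:\langle\mathcal Hz,z'\rangle=0\text{ for all }z'\in\mathcal U\}.$$
Consequently $\mathcal C=\mathcal U\oplus(\mathcal B\cap\mathcal C)$, and $\mathcal N$ is the null space of $J_A$ on $\mathcal B\cap\mathcal C$.

Given $z$, let $q$ solve $-\dot q=A^Tq+Qy+Dv$ on each $I_i$, with jumps allowed at the $t_i$. For $z'=(\eta',v')$ with state $y'$, integration by parts gives
$$\langle\mathcal Hz,z'\rangle=m''[(y(0),y(T)),(y'(0),y'(T))]-\sum_i\big[q\cdot y'\big]_{t_{i-1}}^{t_i}+\int_0^Tv'\cdot(D^Ty+Rv+B^Tq)\,dt.\tag{16}$$
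Among the controls on $I_i$ with $\Pi_0v'=0$, consider those that steer $0$ to $0$. Their orthogonal complement consists of the functions $(I-\Pi_0)B^Tq_0$ with $-\dot q_0=A^Tq_0$. Hence $z\in\mathcal B$ exactly when $q$ can be chosen so that
$$(I-\Pi_0)(D^Ty+Rv+B^Tq)=0.$$
By variation of constants, this says that $z$ has the form (7), with $\zeta=\Pi_0v$ and $y$ continuous.

Thus $\mathcal B$ is the image, under a bounded linear map, of the Hilbert space of pairs $(c,\zeta)$ for which $y$ is continuous. This map has a bounded right inverse. Putting $z'=z$ in (16) and using $\Phi^T\mathbb J\Phi=\mathbb J$, we find on $\mathcal B$
$$2J_A(z)=\omega(c,b)+\sum_i\iint_{s<t,\ s,t\in I_i}\zeta(t)^TZ(t)^T\mathbb JZ(s)\zeta(s)\,ds\,dt.\tag{17}$$
As $\zeta$ varies, $b_i$ runs through $\operatorname{range}\Gamma_i$, the smallest subspace containing the columns of $Z(t)$ for a.e. $t\in I_i$. In particular, $\Gamma_i\mathbb J\Gamma_i=0$ if and only if $Z(t)^T\mathbb JZ(s)=0$ a.e. on $I_i\times I_i$.

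*Step 2: sufficiency.* Under (II), the double integrals in (17) vanish. So $J_A$ has finite rank on $\mathcal B\cap\mathcal C$, and it is nonnegative there by (III). It is therefore positive definite on a finite dimensional complement of $\mathcal N$ in that space. With coercivity on $\mathcal U$, this gives (4) and the stated description of $\mathcal N$.

*Step 3: necessity.* Assume (4). By (17), $J_A$ is weakly sequentially continuous on $\mathcal B$. It is also coercive on $\mathcal B\cap\mathcal C\cap\mathcal N^\perp$, so that space is finite dimensional. Hence $\mathcal N$ has finite codimension in $\mathcal B$.

Take $c=0$ and $\zeta$ supported in $I_i$ with $b_i=0$. Since $Z=Z\Pi_0$, we see that the $i$th double integral vanishes on a closed subspace of finite codimension in $L^2(I_i;\mathbb R^l)$. The self-adjoint integral operator representing it therefore has finite rank. So there are a square integrable matrix function $U$ and a constant symmetric matrix $\Sigma$ with
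$$Z(t)^T\mathbb JZ(s)=U(t)^T\Sigma U(s)\quad\text{for a.e. }s<t\text{ in }I_i.$$
Put $\hat Z=\begin{bmatrix}Z\\U\end{bmatrix}$ and $\Xi=\operatorname{diag}(\mathbb J,-\Sigma)$. Then $\hat Z(t)^T\Xi\hat Z(s)=0$ for a.e. $s<t$.

Let $V_-(\tau)$ and $V_+(\tau)$ be the ranges of $\int\hat Z\hat Z^Tdt$ over $[t_{i-1},\tau]$ and $[\tau,t_i]$. We have $a^T\Xi a'=0$ for $a\in V_+(\tau)$ and $a'\in V_-(\tau)$. Both spaces are monotone in $\tau$. After removing finitely many points from $I_i$, they are therefore constant on each remaining interval.

On such an interval, the columns of $\hat Z(t)$ lie a.e. in $V_-\cap V_+$. Hence $\hat Z(t)^T\Xi\hat Z(s)=0$ there for a.e. $(s,t)$, in either order. Interchange $s$ and $t$, transpose, and subtract. Since $\Xi-\Xi^T=\operatorname{diag}(2\mathbb J,0)$, we obtain $Z(t)^T\mathbb JZ(s)=0$.

Adding the removed points to the partition gives (II). For this refined partition, (4) and (17) give (III). ∎

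## REFERENCES

[1] C. Gavriel and R. Vinter, "Second order sufficient conditions for optimal control problems with non-unique minimizers," *Proc. American Control Conference*, 2010.

[2] C. Gavriel and R. B. Vinter, "Second order sufficient conditions for optimal control problems with non-unique minimizers: an abstract framework," *Appl. Math. Optim.*, vol. 70, 2014.

[3] J. L. Speyer and R. T. Evans, "A second variational theory for optimal periodic processes," *IEEE Trans. Automat. Control*, vol. 29, 1984.

[4] Q. Wang and J. L. Speyer, "Necessary and sufficient conditions for local optimality of a periodic process," *SIAM J. Control Optim.*, vol. 28, 1990.

[5] J. F. Bonnans and A. Ioffe, "Second-order sufficiency and quadratic growth for nonisolated minima," *Math. Oper. Res.*, vol. 20, 1995.

[6] Q. Rebjock and N. Boumal, "Fast convergence to non-isolated minima: four equivalent conditions for C² functions," arXiv:2303.00096.

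[7] P. M. N. Feehan, "On the Morse–Bott property of analytic functions on Banach spaces with Łojasiewicz exponent one half," arXiv:1803.11319.

[8] D. Adams and L. Simon, "Rates of asymptotic convergence near isolated singularities of geometric extrema," *Indiana Univ. Math. J.*, vol. 37, 1988.

[9] J. F. Bonnans and N. P. Osmolovskii, "Second-order analysis of optimal control problems with control and initial-final state constraints," *J. Convex Anal.*, vol. 17, 2010.

[10] J. F. Bonnans, X. Dupuis and L. Pfeiffer, "Second-order sufficient conditions for strong solutions to optimal control problems," *ESAIM Control Optim. Calc. Var.*, vol. 20, 2014.

[11] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.

[12] R. B. Vinter, *Optimal Control*, Birkhäuser, 2000.
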